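\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Exponents for Certified Coresets of\\ Gaussian Kernel Density Estimates}
\author{Claude}
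\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-coreset of a point set $P\subset\R^d$ is a subset whose Gaussian kernel density estimate is uniformly within $\eps$ of
\[
\Gb_P(x)=\frac1{\abs P}\sum_{p\in P}e^{-\norm{x-p}^2}.
\]
For constant $d$, Tai finds one of size $O(1/\eps)$ by a Las Vegas algorithm, which checks its error on a grid of size exponential in $d$.
We determine how far such a check can go when the grid is replaced by any linear or semidefinite program of size $\mathrm{poly}(1/\eps)$.
The program may depend on a ground set of at most $\eps^{-2}$ points in $[-1,1]^d$, and it must serve every subset $P$ of that set.
Fix $\gamma>0$.
If $d=O(\log\frac1\eps)$, linear programs certify coresets of size $\eps^{-1-\gamma}$.
As soon as $d=\omega(\log\frac1\eps)$, linear programs need size $\eps^{-2+\gamma}$ and semidefinite programs need size $\eps^{-4/3+\gamma}$, even with arbitrary centers and signed weights.
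When also $d=\eps^{-o(1)}$, both exponents are tight, although uncertified coresets of size $\eps^{-1-o(1)}$ exist.
No complexity assumption is used.
\end{abstract}

\section{Introduction}

A kernel density estimate (KDE) turns a finite set $P\subset\R^d$ into the smooth function $\Gb_P$.
Storing and evaluating it costs one term per data point, so one would like to replace $P$ by an \emph{$\eps$-coreset}: a small set $Q\subset P$ with $\sup_x\abs{\Gb_P(x)-\Gb_Q(x)}\le\eps$.

The smallest known coresets are built by halving $P$ repeatedly with random $\pm1$ colorings of low discrepancy.
Tai's construction \cite{tai}, which reaches the optimal size $O(1/\eps)$ in constant dimension, has one more ingredient.
It colors each cube of side $2$ separately, \emph{checks} the coloring on a grid, and starts over if the check fails.
The check removes the union bound over cubes.
It also has $\log^{O(d)}\abs P$ test points, and Tai asks whether the dependence of his result on $d$ can be made polynomial.

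A grid is only one way to check.
We could use the kernel distance, the spectral norm of a matrix of moments, a sum-of-squares proof, or a convex program designed for the purpose.
This leads to the following problem.
\begin{flushleft}
\emph{Suppose that the bound $\sup_x\abs{\Gb_P(x)-\Gb_Q(x)}\le\eps$ has to be certified by a small linear or semidefinite program. In which dimensions can $Q$ still have size close to $1/\eps$, and how large must it be in the others?}
\end{flushleft}

\subsection{Known results}

Table \ref{tbl:known} lists the main bounds when no certificate is required.

\begin{table}[ht]
\centering
\begin{tabular}{|r|c|l|}
\hline
Paper & Coreset size & Setting\\
\hline
Lopez-Paz \emph{et al.} \cite{lopez} & $O(1/\eps^2)$ & any $d$\\
Phillips and Tai \cite{pt} & $O(\sqrt{d\log(1/\eps)}/\eps)$ & any $d$\\
Karnin and Liberty \cite{kl} & $O(\sqrt d/\eps)$ & data and queries in a fixed ball\\
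Bozzai and Rothvoss \cite{br} & $O(\sqrt{d\log\log(1/\eps)}/\eps)$ & data in a fixed ball\\
Tai \cite{tai} & $O(1/\eps)$ & constant $d$\\
\hline
Phillips and Tai \cite{pt} & $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ & any $d$\\
\hline
\end{tabular}
\caption{Coreset sizes for the Gaussian kernel.}
\label{tbl:known}
\end{table}

In particular, the optimal size is $\eps^{-1-o(1)}$ whenever $d=\eps^{-o(1)}$.
The bound $O(1/\eps^2)$ comes with a cheap certificate in every dimension, namely the kernel distance between $P$ and $Q$.
Tai's grid supplies a certificate in constant dimension.
For growing dimension, Cohen \cite[Open Problem 4.5]{cohen} asks whether the discrepancy of a given coloring for the closely related exponential kernel can be approximated within a constant factor in polynomial time.
We know of no earlier lower bound for certified coresets beyond the last row of the table.

\subsection{Related works}

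Our model is that of extended formulations, due to Yannakakis \cite{yan} for linear programs and to \cite{fmptw,gpt} for semidefinite programs.
Lee, Raghavendra and Steurer \cite{lrs} proved the first superpolynomial semidefinite lower bounds for explicit polytopes.
They used matrix entropy to replace a factorization by squares of low degree, and we follow that plan.
Exponential bounds were obtained recently in \cite{oai,kolin,bi}; the last two also make use of the noise operator.

Our test functional is a pseudo-calibration \cite{bhkkmp}.
Brown-Cohen and Raghavendra \cite{bcr} applied such functionals directly to linear programs that refute random constraint satisfaction problems.
Fawzi \cite{fawzi} used hypercontractivity to bound the size of polyhedral approximations, including approximations in Gaussian width, and our linear case is in the same spirit.
The power $n^{1/4}$ below, for a tensor with $n$ entries, is familiar from sum-of-squares bounds for random tensors \cite{hkprss}.

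Two features of our problem shape the proof.
The errors to be certified are not random instances: they are chosen by whoever builds the coreset.
Also, dimension $O(\log\frac1\eps)$ corresponds to tensors of constant side and growing order, so we cannot afford to lose a logarithm of the program size in each mode.

\subsection{Our result}

For a finitely supported $w:\R^d\to\R$, write $\G_w(x)=\sum_z w_ze^{-\norm{x-z}^2}$.
We call $\G_w$ a \emph{summary of size $s$} if $w$ has at most $s$ nonzero values.
Thus $\Gb_Q$ is a summary of size $\abs Q$.

\begin{definition}\label{def:cert}
Let $\mathcal L$ be an affine space of symmetric $N\times N$ matrices.
To each $Z\in\mathcal L$ assign a function $f_Z:\R^d\to\R$, so that $Z\mapsto f_Z(x)$ is affine for every $x$.
The set
\[
\Cc=\{f_Z\mid Z\in\mathcal L,\ Z\succeq0\}
\]
is a \emph{semidefinite $\eps$-certifier of size $N$} if $\sup_x\abs{f(x)}\le\eps$ for all $f\in\Cc$.
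It is \emph{linear} if all matrices in $\mathcal L$ are diagonal.
It \emph{accepts} a summary $\G_w$ for $P$ if $\Gb_P-\G_w\in\Cc$.
\end{definition}

The matrix $Z$ is the certificate.
Free variables can be written as differences of nonnegative ones, and several constraints can be placed in diagonal blocks.
A check on a sufficiently fine grid gives a linear certifier.
The kernel distance and operator norms of moment matrices give semidefinite ones.
Checking each round of halving separately is also covered, because a Minkowski sum of certifiers is a certifier, with sizes and errors added.

Like Tai's grid, the certifier is fixed before $P$ is seen.
Some restriction of this kind is needed, since otherwise the single function $\Gb_P-\Gb_Q$ would be a certifier.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property.
Let $\alpha=2$ for linear certifiers and $\alpha=4/3$ for semidefinite certifiers.
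Suppose that
\[
2\le a\le\eps^{-1/C}\qquad\text{and}\qquad d\ge a^C\log\tfrac1\eps .
\]
Then there is a set $X\subset\{0,\frac12\}^d$ of even size $n\in[\eps^{-\alpha+\gamma},\eps^{-\alpha}]$ such that, for every $\eps$-certifier $\Cc$ of size at most $\eps^{-a}$ and a uniformly random $P\subset X$ of size $n/2$,
\[
\Pr\bigl[\Cc\text{ accepts some summary of size at most }\eps^{-\alpha+\gamma}\text{ for }P\bigr]\le2^{-n/2}.
\]
\end{theorem}

For programs of polynomial size, $a$ is constant and dimension $O(\log\frac1\eps)$ already suffices.
For $d=\eps^{-\eta}$ with fixed $\eta\in(0,1)$, beating the exponent $\alpha$ takes a program of size $\exp(d^{\Omega(1)})$.
By a union bound, most sets $P$ remain hard even if the certifier is picked after seeing $P$ from a fixed list of $2^{n/4}$ certifiers.
The instance lies in a single cube of Tai's partition.

Neither the two exponents nor the order of the threshold dimension can be improved.

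\begin{theorem}\label{thm:upper}
Let $X\subset[-1,1]^d$ be finite, $\eps\in(0,\frac12]$ and $\gamma\in(0,1)$.
In each case below there is an $\eps$-certifier that, for every nonempty $P\subset X$, accepts $\Gb_Q$ for some $Q\subset P$ of the stated size.
\begin{enumerate}
\item[(a)] A linear certifier of size $O(\abs X)$, with $\abs Q=O(\eps^{-2})$.
\item[(b)] A semidefinite certifier of size $Cd^C\abs X^2$, with $\abs Q\le Cd^C\eps^{-4/3-\gamma}$, where $C=C(\gamma)$.
\item[(c)] If $d\le A\log\frac1\eps$, a linear certifier of size $C(\abs X+\eps^{-C})$, with $\abs Q\le C\eps^{-1-\gamma}$, where $C=C(A,\gamma)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:upper} is an existence statement, and we make no claim about running time.
To combine the theorems, let $d$ be a function of $\eps$.
Call $b$ \emph{attainable} if there is a constant $a$ such that, for all small $\eps$ and all $X\subset[-1,1]^d$ with $\abs X\le\eps^{-2}$, some $\eps$-certifier of size at most $\eps^{-a}$ accepts a coreset of size at most $\eps^{-b}$ for every nonempty $P\subset X$.

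\begin{corollary}\label{cor}
The infimum of the attainable exponents is given by Table \ref{tbl:ours}.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\hline
Dimension & Linear & Semidefinite\\
\hline
$d=O(\log\frac1\eps)$ & $1$ & $1$\\
$d=\omega(\log\frac1\eps)$ and $d=\eps^{-o(1)}$ & $2$ & $4/3$\\
\hline
\end{tabular}
\caption{The exponent of $1/\eps$ for coresets certified by programs of polynomial size. Without a certificate it is $1$ in both rows.}
\label{tbl:ours}
\end{table}

\section{Preliminaries}

Logarithms are natural.
A function $F$ on $\{\pm1\}^n$ with values in a Euclidean space has a Fourier expansion $F(y)=\sum_J\widehat F(J)y_J$, where $y_J=\prod_{j\in J}y_j$.
For a matrix, $\norm\cdot$ is the Frobenius norm and $\opn\cdot$ is the operator norm.
We put $\norm F_p=(\E\norm{F(y)}^p)^{1/p}$.
The noise operator is $T_\rho F=\sum_J\rho^{\abs J}\widehat F(J)y_J$.
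For $\rho\in[0,1]$ it is an average:
\begin{equation}\label{eq:noise}
T_\rho F=\E_K\,\E\bigl[F\mid (y_j)_{j\in K}\bigr],
\end{equation}
where $K$ contains each coordinate independently with probability $\rho$.
The lower bound uses four classical results.

\begin{theorem}[Hypercontractivity \cite{odonnell}]\label{thm:hyper}
For real-valued $F$ and $1\le p\le2$, we have $\norm{T_{\sqrt{p-1}}F}_2\le\norm F_p$.
If $F$ has degree at most $m$ and $p\ge2$, then $\norm F_p\le(p-1)^{m/2}\norm F_2$.
\end{theorem}
The second inequality extends to Euclidean-valued $F$ by the triangle inequality in $L_{p/2}$.

\begin{theorem}[Markov's inequality for polynomials \cite{markov}]\label{thm:markov}
A polynomial $\Phi$ of degree at most $m$ satisfies $\abs{\Phi'(0)}\le(2m^2/b)\max_{[0,b]}\abs\Phi$ for every $b>0$.
\end{theorem}

\begin{theorem}[Sudakov's inequality \cite{vershynin}]\label{thm:sudakov}
Let $V\subset\R^n$ be finite, and let $W=\E\max_{v\in V}\inner gv$ for a standard Gaussian vector $g$.
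Then $V$ can be covered by $\exp(O(W^2/t^2))$ balls of radius $t$.
\end{theorem}

\begin{theorem}[Warren's bound \cite{warren,gj}]\label{thm:warren}
If $n\ge m$, then $n$ real polynomials of degree at most $k$ in $m$ variables take at most $(8ekn/m)^m$ sign patterns in $\{-,0,+\}^n$.
\end{theorem}

The upper bounds use the coresets of Phillips and Tai from Table \ref{tbl:known} and three more results.

\begin{theorem}[Banaszczyk \cite{ban}]\label{thm:ban}
Let $\nu$ be a seminorm on $\R^m$, and let $v_1,\dots,v_n$ have Euclidean norm at most $b$.
There are signs with $\nu(\sum_i\sigma_iv_i)=O(b\,\E\nu(g))$, where $g$ is a standard Gaussian vector.
\end{theorem}
This is the usual statement applied to $\{\nu\le3\E\nu(g)\}$ intersected with a large ball.

\begin{theorem}[Gaussian matrices \cite{vershynin,tropp}]\label{thm:gauss}
An $m_1\times m_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{m_1}+\sqrt{m_2}$.
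For fixed $m_1\times m_2$ matrices $M_i$ and independent standard Gaussians $g_i$, we have $\E\opn{\sum g_iM_i}\le\sqrt{2v\log(m_1+m_2)}$, where $v=\max\{\opn{\sum M_iM_i^T},\opn{\sum M_i^TM_i}\}$.
\end{theorem}

\begin{theorem}[Ben-Tal and Nemirovski \cite{btn}]\label{thm:btn}
Some polyhedron with $O(m)$ variables and inequalities has a projection to $\R^m$ that lies between the centered balls of radii $\frac12$ and $1$.
\end{theorem}

\section{Proof overview}

\subparagraph{From Gaussians to tensors}
We use $k$ blocks of $q$ coordinates.
A point of $X$ selects one coordinate in each block, so $n=q^k$.
We query only at the vertices of a small cube, and we keep only the Fourier coefficients that involve one variable from each block.
This turns every function into a tensor with $n$ entries.
A Gaussian with any center becomes a tensor of rank one, and the points of $X$ become the standard basis.

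\subparagraph{Small summaries force large width}
The error of a summary of size $s$ becomes the indicator of $P$ minus a tensor of rank $s$, up to scaling.
Such a tensor has only $skq$ parameters.
When this is much less than $n$, the errors for different sets $P$ must be spread out, however the summaries are chosen.
A certifier that accepts many of them therefore has large width in a random direction $y\in\{\pm1\}^n$.

\subparagraph{Small programs have small width}
For each $y$, take the accepted error that extends furthest in direction $y$, and record its values at the queries $x$ in a matrix $M(y,x)$.
A small certifier gives small nonnegative or semidefinite factorizations of $M$ and $1-M$.
The width is proportional to a correlation of $M$.
Up to factors $n^{O(\gamma)}$, we bound this correlation by $1$ in the linear case and by $n^{1/4}$ in the semidefinite case.
This forces $\eps\gtrsim n^{-1/2}$ and $\eps\gtrsim n^{-3/4}$, which give the two exponents.

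\subparagraph{The induction}
In the semidefinite case, the correlation is the derivative at $0$ of a polynomial $\Phi$.
By Theorem \ref{thm:markov}, it is enough to bound $\Phi$ on a short interval.
The polynomial would be nonnegative if the factor that depends on $y$ had low degree.
We show that, after a little noise, any such factor is the square of a smooth function plus a positive semidefinite remainder with a quarter of the mass.
We then repeat the argument on the remainder.

\subparagraph{Reaching logarithmic dimension}
Truncating at degree $r$ costs a factor $r^{O(k)}$.
With $r$ of order $\log N$, this would exceed $n=q^k$ for constant $q$.
We therefore finish with strong noise, of parameter about $e^{-k}$.
That noise is paid for only once, and it lets us truncate at $r\approx(\log N)/k$.
For programs of polynomial size, this degree is a constant.

\section{Proofs}

This section states the lemmas, and Appendix \ref{app} proves them.
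Until Section \ref{sec:upper}, fix integers $k\ge1$ and $q\ge2$ with $kq\le d$, and put $n=q^k$.
Index the first $kq$ coordinates of $\R^d$ by $[k]\times[q]$, and identify $\R^{kq}$ with their span.
For $j\in[q]^k$ and $x\in\{\pm1\}^{kq}$, let
\[
p_j=\frac12\sum_{b=1}^ke_{b,j_b},\qquad u_j(x)=\prod_{b=1}^kx_{b,j_b},\qquad X=\{p_j\mid j\in[q]^k\}.
\]
We identify $X$ with $[q]^k$.
The variables $x\in\{\pm1\}^{kq}$ and $y\in\{\pm1\}^X$ are uniform and independent.
For a finite $V\subset\R^X$ and a function $M(y,x)$, define
\[
\width(V)=\E\max_{v\in V}\inner yv,\qquad \corr(M)=\sum_j\E\bigl[M(y,x)\,y_j\,u_j(x)\bigr].
\]

\subsection{Useful lemmas}\label{sec:useful}

Put $\kappa=e^{-5k/4}\sinh^k(1/\sqrt q)\ge e^{-5k/4}n^{-1/2}$.
For $f:\R^d\to\R$, define the tensor $\tau(f)\in\R^X$ by
\[
\tau(f)_j=\kappa^{-1}\,\E\bigl[f(x/\sqrt q)\,u_j(x)\bigr].
\]
A tensor has \emph{rank at most $s$} if it is a sum of $s$ tensors of the form $(\prod_bc_{b,j_b})_j$.

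\begin{lemma}\label{lem:tensor}
If $\G_w$ is a summary of size $s$, then $\tau(\G_w)$ has rank at most $s$.
For nonempty $P\subset X$, we have $\tau(\Gb_P)=\mathbf 1_P/\abs P$.
\end{lemma}

The next lemma says that a narrow set contains the errors of only a few inputs.

\begin{lemma}\label{lem:count}
There is an absolute constant $c_0>0$ for which the following holds.
Let $V\subset\R^X$ be finite with $\width(V)\le c_0n/\sqrt{\log2n}$, and let $1\le s\le c_0n/(k^2q)$ be an integer.
Then at most $2^{3n/10}$ sets $P\subset X$ satisfy $\mathbf 1_P-\theta\in V$ for some $\theta$ of rank at most $s$.
\end{lemma}

Now fix an $\eps$-certifier $\Cc$ of size at most $N-1$, and choose any $f_y\in\Cc$ for each $y$.
Put
\begin{equation}\label{eq:M}
M(y,x)=\frac12+\frac{f_y(x/\sqrt q)}{2\eps}\in[0,1],\qquad\text{so that}\qquad
\corr(M)=\frac\kappa{2\eps}\,\E\inner y{\tau(f_y)}.
\end{equation}
Also fix an integer $r$ such that
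\begin{equation}\label{eq:r}
L:=rk\ge4\log N+20 .
\end{equation}
The following is the factorization theorem of \cite{yan,fmptw,gpt}, with a rescaling in the manner of \cite{bdp}.

\begin{lemma}\label{lem:factor}
Each of $M$ and $1-M$ can be written as $\tr(A(y)B(x))$, with positive semidefinite $N\times N$ matrices satisfying $\tr A(y)\le1$ and $\tr B(x)\le N$.
If $\Cc$ is linear, then $M=\sum_{i=1}^NA_i(y)B_i(x)$ for some functions $A_i,B_i$ with values in $[0,1]$.
\end{lemma}

This is already enough for linear programs.

\begin{lemma}\label{lem:lp}
If $\Cc$ is linear, then $\corr(M)\le(er)^k$.
\end{lemma}

\subsection{Base step}\label{sec:base}

Fix $B$ as in Lemma \ref{lem:factor}, and write $u_J=\prod_{j\in J}u_j$ for $J\subset X$.
For a function $F(y)$ with values in the symmetric $N\times N$ matrices, define
\[
\Lambda_\beta(y)=\sum_{\abs J\le2r}\beta^{\abs J}\,y_J\,\E\bigl[u_J(x)B(x)\bigr],\qquad
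\Psi_\beta(F)=\E\tr\bigl(F(y)\Lambda_\beta(y)\bigr).
\]
Note that $\Psi_\beta(T_\rho F)=\Psi_{\rho\beta}(F)$.
Call $F$ \emph{admissible} if $F(y)\succeq0$ and $\tr F(y)\le1$ for all $y$, and let $\mass(F)=\E\tr F(y)$.
Our goal is a lower bound on $\Psi_\beta(F)$ for every admissible $F$.
The parameters are
\[
\delta=\frac1{4L^2},\qquad \beta_0=\frac12\bigl((2r)^kn\bigr)^{-1/4},\qquad
\beta_1=\frac{\delta e^{-k}}{36}\,\beta_0,\qquad \zeta=4Ne^{-L/2}.
\]
We start with functions of low degree or of tiny mass.

\begin{lemma}\label{lem:base}
Let $0\le\beta\le\beta_0$.
\begin{enumerate}
\item[(i)] If $F\succeq0$ has degree at most $2r$, then $\Psi_\beta(F)\ge0$.
\item[(ii)] $\norm{\Lambda_\beta}_2\le2N$.
\item[(iii)] If $F$ is admissible and $\mass(F)\le e^{-L}$, then $\Psi_\beta(F)\ge-\zeta$.
\end{enumerate}
\end{lemma}

Squares of smooth functions behave almost as well.
The strong noise enters here, through the ratio $\beta_1/\beta_0$.

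\begin{lemma}\label{lem:square}
Let $R(y)$ be symmetric with $\norm{R(y)}\le1$ for all $y$, and let $S=T_{e^{-\delta}}R$.
Then $\Psi_\beta(S^2)\ge-\zeta$ for $0\le\beta\le\beta_1$.
\end{lemma}

\subsection{Inductive step}\label{sec:ind}

Each step removes one such square and most of the mass.

\begin{lemma}\label{lem:peel}
Let $F$ be admissible with $\mass(F)\ge e^{-L}$.
There are $\rho\in[e^{-2/L},1]$, a function $S$ as in Lemma \ref{lem:square}, and an admissible $F'$ such that
\[
T_\rho F=S^2+F'\qquad\text{and}\qquad\mass(F')\le\tfrac14\mass(F).
\]
\end{lemma}

After at most $L$ steps we reach the base step, and $\beta$ has changed by a factor of at most $e^2$.
Applying this to both $M$ and $1-M$ gives the semidefinite counterpart of Lemma \ref{lem:lp}.

\begin{lemma}\label{lem:sdp}
For an absolute constant $C_1\ge e$, we have $\corr(M)\le(C_1r)^{5k}\,n^{1/4}$.
\end{lemma}

\subsection{Full lower bound}\label{sec:full}

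The two correlation bounds give one statement about width, with $\alpha$ as in Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:width}
Assume \eqref{eq:r}. Every finite nonempty $V\subset\frac n2\,\tau(\Cc)$ satisfies
\[
\width(V)\le n\cdot\eps\,(2C_1r)^{5k}\,n^{1/\alpha}.
\]
\end{lemma}

Theorem \ref{thm:lower} follows from Lemmas \ref{lem:tensor}, \ref{lem:count} and \ref{lem:width} by taking $q$ to be a large power of $a$, and $n$ slightly below $\eps^{-\alpha}$.

\subsection{Matching certifiers}\label{sec:upper}

We first replace the kernel by a power of a kernel of finite rank.

\begin{lemma}\label{lem:feature}
For integers $t,j\ge1$, let
\[
\psi(x)=e^{-\norm x^2/t}\bigoplus_{i=0}^j\sqrt{\frac{(2/t)^i}{i!}}\;x^{\otimes i}\in\R^D,\qquad D\le(d+1)^j .
\]
Then $\norm{\psi(x)}\le1$ for all $x\in\R^d$.
For all $x\in\R^d$, $p\in[-1,1]^d$ and $h\ge1$,
\[
\bigl|e^{-\norm{x-p}^2}-\inner{\psi(x)}{\psi(p)}^t\bigr|\le t\,h^{-j}e^{h^2d/t}.
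\]
\end{lemma}

Let $X\subset[-1,1]^d$ now be any finite set.
Write $\psi_s=\psi^{\otimes s}$, with $\psi_0=1$.
For $1\le s\le t$, put
\[
U_s=\spn\{\psi_{s-1}(p')\otimes\psi(p)\mid p,p'\in X\},\qquad V_s=\spn\{\psi_{t-s}(p)\mid p\in X\}.
\]
An element of $U_s\otimes V_s$ is both a matrix and a tensor of order $t$.
Define a seminorm on $\R^X$ by
\[
\norm w_\star=\min\Bigl\{\sum_{s=1}^t\opn{M_s}\Bigm| M_s\in U_s\otimes V_s,\ \sum_sM_s=\sum_pw_p\psi_t(p)\Bigr\}.
\]
Pairing with $\psi_t(x)=\psi_s(x)\otimes\psi_{t-s}(x)$ shows that
\begin{equation}\label{eq:star}
\Bigl|\sum_pw_p\inner{\psi(x)}{\psi(p)}^t\Bigr|\le\norm w_\star\qquad\text{for all }x\in\R^d.
\end{equation}
We also have $\norm w_\star\le\sum_p\abs{w_p}$.
The seminorm does not depend on $P$, yet every $P$ has a coloring that is small in it.

\begin{lemma}\label{lem:color}
Every $P\subset X$ of size $n\ge2$ has a coloring $\sigma:P\to\{\pm1\}$, extended by zero to $X$, with
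\[
\norm\sigma_\star+\Bigl|\sum_p\sigma_p\Bigr|=O\bigl(t^{3/2}\,n^{1/4}\sqrt{D\log2n}\bigr).
\]
\end{lemma}

Halving with these colorings proves Theorem \ref{thm:upper}(b).
Part (a) uses the kernel distance, and part (c) uses a fixed set of test points.

\section{Conclusion and discussion}

For data in a cube, linear and semidefinite programs of polynomial size certify nearly linear coresets in dimension $O(\log\frac1\eps)$, and fail to do so in dimension $\omega(\log\frac1\eps)$.
Beyond the threshold, linear programs do no better in the exponent than a random sample checked by the kernel distance.
Semidefinite programs reach $4/3$ when $d=\eps^{-o(1)}$ and go no further.
So a version of Tai's algorithm with polynomial dependence on $d$ cannot keep both a nearly linear size and a check in the sense of Definition \ref{def:cert}.

The lower bound does not restrict Monte Carlo constructions, which certify nothing.
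It also does not cover verifiers that are arbitrary algorithms, so it does not settle Cohen's question \cite{cohen}.
It would be interesting to know whether any polynomial-time verifier can beat the exponent $4/3$.
Another open problem is the exact exponent inside the transition, when $d=A\log\frac1\eps$ and the program has size $\eps^{-a}$ for given constants $A$ and $a$.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proofs in Section \ref{sec:useful}}

\begin{proof}[Proof of Lemma \ref{lem:tensor}]
For $z\in\R^d$, put $z'=2z/\sqrt q$.
Since $\norm{x/\sqrt q}^2=k$,
\[
e^{-\norm{x/\sqrt q-z}^2}=e^{-k-\norm z^2}\prod_{b,l}\cosh(z'_{b,l})\bigl(1+x_{b,l}\tanh z'_{b,l}\bigr).
\]
The coefficient of $u_j$ is $\prod_b\tanh z'_{b,j_b}$ times a number that does not depend on $j$.
So each Gaussian gives a tensor of rank at most one.
For $z=p_i$, the coefficient is $\kappa$ if $j=i$ and $0$ otherwise.
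Both claims follow by linearity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The function $c\mapsto\E\max_{v\in V}\sum_jc_jy_jv_j$ is convex, and it equals $\width(V)$ at every vertex of $[-1,1]^X$.
Conditioning on the absolute values of a standard Gaussian vector $g$ therefore gives
\[
\E\max_{v\in V}\inner gv\le\width(V)\,\E\max_j\abs{g_j}\le\width(V)\sqrt{2\log2n}\le\sqrt2\,c_0n .
\]
If $c_0$ is small, Theorem \ref{thm:sudakov} covers $V$ by at most $2^{n/10}$ balls of radius $\sqrt n/20$.

Fix one ball, with center $z$, and suppose that it contains $\mathbf 1_P-\theta$.
Let $P_\theta=\{j\mid\theta_j+z_j>\frac12\}$.
Each element of $P\triangle P_\theta$ contributes at least $\frac14$ to $\norm{\mathbf 1_P-\theta-z}^2\le n/400$.
Hence $\abs{P\triangle P_\theta}\le n/100$.
The binary entropy of $1/100$ is less than $1/10$, so each $P_\theta$ accounts for at most $2^{n/10}$ sets $P$.

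The $n$ numbers $\theta_j+z_j-\frac12$ are polynomials of degree $k$ in $m=skq$ parameters.
Write $m=\mu n/k$, where $\mu\le c_0$.
By Theorem \ref{thm:warren}, the logarithm of the number of sets $P_\theta$ is at most
\[
\frac{\mu n}k\log\frac{8ek^2}\mu\le\mu n\Bigl(1+\log\frac{8e}\mu\Bigr).
\]
For small $c_0$, there are thus at most $2^{n/10}$ such sets.
Multiplying the three counts proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Write $f_y=f_{Z_y}$ with $Z_y\in\mathcal L$ and $Z_y\succeq0$.
Take a feasible matrix of maximum rank.
Its range contains the range of every feasible matrix, since otherwise their average would have larger rank.
After restricting to this range, the program is strictly feasible.

For fixed $x$ and either sign, $Z\mapsto\frac12\pm f_Z(x/\sqrt q)/(2\eps)$ is affine and nonnegative on the feasible set.
By strong duality, it equals $\tr(ZY_x)+c_x$ on that set, for some $Y_x\succeq0$ and $c_x\ge0$.
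So $A(y)=Z_y\oplus1$ and $B(x)=Y_x\oplus c_x$ give a factorization of size at most $N$.

In the linear case $A(y)$ is diagonal, so $M=\sum_iA_{ii}(y)B_{ii}(x)$.
Each term is nonnegative and $\max A_{ii}\cdot\max B_{ii}\le1$.
We rescale the two factors of each nonzero term to take values in $[0,1]$.

In general, compress all matrices to the range of $\sum_xB(x)$.
If this range is zero, take $A=B=0$.
Otherwise let $B_*$ maximize the determinant over the convex hull of the $B(x)$; it is positive definite.
Replace $A$ by $B_*^{1/2}AB_*^{1/2}$ and $B$ by $B_*^{-1/2}BB_*^{-1/2}$.
Now $I$ lies in the convex hull of the $B(x)$, so $\tr A(y)$ is an average of numbers $\tr(A(y)B(x))\le1$.
By maximality, the derivative of $\log\det((1-t)I+tB(x))$ at $t=0$ is nonpositive.
This says that $\tr B(x)\le\tr I\le N$.
Finally, pad with zeros to size $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lp}]
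Let $p=1+1/r$.
By Theorem \ref{thm:hyper}, the degree-$m$ part of a function $F$ with values in $[0,1]$ has $L_2$ norm at most $r^{m/2}\norm F_p\le r^{m/2}(\E F)^{1/p}$.
The $u_j$ are distinct monomials of degree $k$.
With $m_i=\E A_i\cdot\E B_i$, the Cauchy--Schwarz inequality gives
\[
\corr(A_iB_i)=\sum_j\E[A_iy_j]\,\E[B_iu_j]\le r^{(k+1)/2}\,m_i^{1/p}.
\]
We have $\sum_im_i=\E M\le1$.
H\"older's inequality and \eqref{eq:r} give $\sum_im_i^{1/p}\le N^{1/(r+1)}\le e^k$.
\end{proof}

\subsection{Proofs in Section \ref{sec:base}}

\begin{proof}[Proof of Lemma \ref{lem:base}]
(i) Given $x$, let $y'$ have independent $\pm1$ coordinates with means $\beta u_j(x)$.
Since $F$ has degree at most $2r$,
\[
\Psi_\beta(F)=\sum_J\beta^{\abs J}\,\E\bigl[u_J(x)\tr(\widehat F(J)B(x))\bigr]=\E\tr\bigl(F(y')B(x)\bigr)\ge0 .
\]

(ii) Every $u_J$ is a monomial $x_I$, and then $\E[u_JB]=\widehat B(I)$.
Fix $I$ and $1\le i\le2r$.
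The number of sets $J$ of size $i$ with $u_J=x_I$ is at most the number of ordered $i$-tuples with this product.
That number is
\[
\E\Bigl[x_I\Bigl(\sum_ju_j\Bigr)^i\Bigr]\le\prod_{b=1}^k\E\Bigl|\sum_{l=1}^qx_{b,l}\Bigr|^i\le(iq)^{ik/2}\le\bigl((2r)^kn\bigr)^{i/2}=(2\beta_0)^{-2i}.
\]
Here we used $\sum_ju_j=\prod_b\sum_lx_{b,l}$, and then Theorem \ref{thm:hyper} (or Cauchy--Schwarz, if $i=1$).
The final bound also holds for $i=0$.
By Parseval's identity and $\norm{B(x)}\le\tr B(x)\le N$,
\[
\norm{\Lambda_\beta}_2^2\le\sum_{i=0}^{2r}4^{-i}\sum_I\norm{\widehat B(I)}^2\le\tfrac43N^2 .
\]

(iii) We have $\norm{F(y)}^2\le(\tr F(y))^2\le\tr F(y)$, so $\norm F_2\le e^{-L/2}$.
Now apply (ii) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:square}]
Put $\rho=\beta/\beta_0\le\delta e^{-k}/36$.
Let $K$ be as in \eqref{eq:noise}, and write $\mathcal E_K$ for the conditional expectation given $(y_j)_{j\in K}$.
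Then
\[
\Psi_\beta(S^2)=\E_K\,\Psi_{\beta_0}\bigl(\mathcal E_K[S^2]\bigr).
\]
Fix $K$.
Write $S=S_0+S_1$, where $S_0$ collects the Fourier terms with $\abs{J\cap K}\le r$.
Both parts are symmetric.
The function $\mathcal E_K[S_0^2]$ is positive semidefinite and has degree at most $2r$.
By Lemma \ref{lem:base}(i), $\Psi_{\beta_0}$ is nonnegative on it.

To bound the rest, let $b_i=(\mathcal E_K\norm{S_i}^2)^{1/2}$ for $i=0,1$.
We have $\norm{S(y)}\le1$ and $S^2-S_0^2=SS_1+S_1S_0$.
Hence, pointwise,
\[
\norm{\mathcal E_K[S^2-S_0^2]}\le b_1(1+b_0).
\]
View $S_0$ as a function of the coordinates in $K$, with values in the $L_2$ space of the other coordinates.
It has degree at most $r$ and pointwise norm $b_0$.
Theorem \ref{thm:hyper} gives $\norm{b_0}_4\le3^{r/2}$, and with Lemma \ref{lem:base}(ii) it gives $\norm{\Lambda_{\beta_0}}_4\le3^r\cdot2N$.
By H\"older's inequality with exponents $2,4,4$,
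\begin{equation}\label{eq:tail}
\Psi_{\beta_0}\bigl(\mathcal E_K[S^2]\bigr)\ge-\norm{S_1}_2\,(1+3^{r/2})\,3^r\cdot2N\ge-4N\,6^r\norm{S_1}_2 .
\end{equation}

It remains to average over $K$.
For every $J$,
\[
\Pr\bigl[\abs{J\cap K}>r\bigr]\le\frac{(\rho\abs J)^r}{r!}\le(\rho/\delta)^re^{\delta\abs J}.
\]
Since $\widehat S(J)=e^{-\delta\abs J}\widehat R(J)$ and $\norm R_2\le1$, it follows that $\E_K\norm{S_1}_2^2\le(\rho/\delta)^r\le36^{-r}e^{-L}$.
So the average of the right side of \eqref{eq:tail} is at least $-4Ne^{-L/2}=-\zeta$.
\end{proof}

\subsection{Proofs in Section \ref{sec:ind}}

\begin{proof}[Proof of Lemma \ref{lem:peel}]
Let $m=\mass(F)$.
The range of $\E F$ contains the range of each $F(y)$, and we work on this subspace.
For $t>0$, the function $F_t=T_{e^{-t}}F$ is positive definite there.
It is admissible and has mass $m$.
Put $H(t)=\E\tr(F_t\log F_t)$, which is continuous for $t\ge0$.
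All eigenvalues lie in $[0,1]$, and $\lambda\log\lambda$ is convex, so
\[
0\ge H(t)\ge-m\log(N/m)\ge-2Lm .
\]
By the mean value theorem, there is $t\in(0,1/L)$ with $-H'(t)\le2L^2m$.
Fix this $t$ and let $R=F_t^{1/2}$.
Then $\norm{R(y)}^2=\tr F_t(y)\le1$.

Let $D_jF(y)=\frac12(F(y)-F(y^{(j)}))$, where $y^{(j)}$ is $y$ with coordinate $j$ flipped.
The operator $D_j$ is the orthogonal projection onto the Fourier terms that contain $j$.
Thus $\frac{d}{dt}F_t=-\sum_jD_jF_t$, and
\[
-H'(t)=\sum_j\E\tr\bigl(D_jF_t\cdot D_j\log F_t\bigr).
\]
Let $Y$ and $Z$ be positive definite, with orthonormal eigenvectors $v_a$, $w_b$ and eigenvalues $\lambda_a$, $\mu_b$.
Then
\begin{align*}
\tr\bigl((Y-Z)(\log Y-\log Z)\bigr)
&=\sum_{a,b}\inner{v_a}{w_b}^2(\lambda_a-\mu_b)(\log\lambda_a-\log\mu_b)\\
&\ge4\sum_{a,b}\inner{v_a}{w_b}^2\bigl(\sqrt{\lambda_a}-\sqrt{\mu_b}\bigr)^2=4\norm{Y^{1/2}-Z^{1/2}}^2 .
\end{align*}
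The scalar inequality used here is Cauchy--Schwarz for $\int_\mu^\lambda s^{-1/2}\,ds$.
We conclude that
\[
\sum_J\abs J\,\norm{\widehat R(J)}^2=\sum_j\norm{D_jR}_2^2\le-\tfrac14H'(t)\le\tfrac12L^2m .
\]

Now let $\rho=e^{-t-\delta}\ge e^{-2/L}$, $S=T_{e^{-\delta}}R$ and $F'=T_{e^{-\delta}}(R^2)-S^2$.
Then $T_\rho F=S^2+F'$.
At each $y$, the matrix $F'(y)$ has the form $\E[Y^2]-(\E Y)^2=\E[(Y-\E Y)^2]$ for a random symmetric matrix $Y$.
So $0\preceq F'\preceq T_\rho F$, and $F'$ is admissible.
Finally,
\[
\mass(F')=\sum_J\bigl(1-e^{-2\delta\abs J}\bigr)\norm{\widehat R(J)}^2\le2\delta\cdot\tfrac12L^2m=\tfrac14m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sdp}]
We prove the following by induction on $i=0,\dots,L$: if $F$ is admissible, $\mass(F)\le e^{i-L}$ and $0\le\beta\le e^{-2i/L}\beta_1$, then
\[
\Psi_\beta(F)\ge-(i+1)\zeta .
\]
Lemma \ref{lem:base}(iii) covers every $F$ of mass at most $e^{-L}$, and in particular the case $i=0$.
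Otherwise apply Lemma \ref{lem:peel} and put $\beta'=\beta/\rho\le e^{-2(i-1)/L}\beta_1$.
Since $\mass(F')\le e^{i-1-L}$, Lemma \ref{lem:square} and the inductive hypothesis give
\[
\Psi_\beta(F)=\Psi_{\beta'}(S^2)+\Psi_{\beta'}(F')\ge-\zeta-i\zeta .
\]

By \eqref{eq:r}, $(L+1)\zeta=4(L+1)e^{-L/4}\cdot Ne^{-L/4}\le16e^{-5}<1$.
Take $i=L$, and let $F=A$ come from the factorization of $M$.
For $0\le\beta\le e^{-2}\beta_1$ we obtain
\[
\Phi(\beta):=\sum_{\abs J\le2r}\beta^{\abs J}\,\E\bigl[M(y,x)\,y_J\,u_J(x)\bigr]=\Psi_\beta(A)\ge-1 .
\]
The same argument for the factorization of $1-M$ gives $1-\Phi(\beta)\ge-1$.
Hence $\abs\Phi\le2$ on this interval.
By Theorem \ref{thm:markov},
\[
\corr(M)=\Phi'(0)\le\frac{16e^2r^2}{\beta_1}=O\bigl(r^4k^2e^k(2r)^{k/4}\bigr)\,n^{1/4}\le(C_1r)^{5k}n^{1/4}.\qedhere
\]
\end{proof}

\subsection{Proofs in Section \ref{sec:full}}

\begin{proof}[Proof of Lemma \ref{lem:width}]
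Choose $f_y\in\Cc$ so that $\frac n2\tau(f_y)$ maximizes $\inner yv$ over $v\in V$.
By \eqref{eq:M}, $\width(V)=n\eps\kappa^{-1}\corr(M)$.
Lemmas \ref{lem:lp} and \ref{lem:sdp} give $\corr(M)\le(C_1r)^{5k}n^{1/\alpha-1/2}$ in both cases.
It remains to use $\kappa^{-1}\le2^{5k}n^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $A\ge240/\gamma$ so large that $(102\,C_1\log q)^5\le q^{\gamma/48}$ for all $q\ge2^A$.
We take $C\ge6(A+1)/\gamma$.
The hypothesis implies $\eps\le2^{-C}$, so by increasing $C$ we may assume that $\eps$ is small in terms of $\gamma$.
Write $\ell=\log\frac1\eps$.
Let $q$ be an even integer in $[a^A,2a^A]$, and put
\[
k=\Bigl\lfloor\frac{(\alpha-\gamma/3)\,\ell}{\log q}\Bigr\rfloor,\qquad r=\lceil50\,a\log q\rceil,\qquad N=\lfloor\eps^{-a}\rfloor+1,\qquad s=\lfloor\eps^{-\alpha+\gamma}\rfloor .
\]
We have $q\le a^{A+1}\le\eps^{-\gamma/6}$ and $1\le\alpha-\gamma/3\le2$.
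Therefore
\[
\frac\ell{2\log q}\le k\le2\ell,\qquad\eps^{-\alpha+\gamma/2}\le n=q^k\le\eps^{-\alpha+\gamma/3}.
\]
The construction fits in $\R^d$, since $kq\le4a^A\ell\le a^C\ell$.
Condition \eqref{eq:r} holds, since $rk\ge25a\ell\ge4\log N+20$.
For small $\eps$ we also have
\[
\frac{c_0n}{k^2q}\ge\frac{c_0\,\eps^{-\alpha+2\gamma/3}}{4\ell^2}\ge s .
\]
Next, $a^5\le q^{5/A}\le q^{\gamma/48}$ and $r\le51a\log q$, so $(2C_1r)^5\le q^{\gamma/24}$.
Hence
\begin{equation}\label{eq:small}
\eps\,n^{1/\alpha}(2C_1r)^{5k}\le\eps^{\gamma/6}\,n^{\gamma/24}\le\eps^{\gamma/12}\le\frac{c_0}{\sqrt{\log2n}} .
\end{equation}

Let $\mathcal P$ be the family of sets $P\subset X$ of size $n/2$ for which $\Cc$ accepts a summary of size $s$.
We may assume that it is nonempty.
Choose one such summary $g_P$ for each $P\in\mathcal P$, and let
\[
V=\bigl\{\tfrac n2\,\tau(\Gb_P-g_P)\bigm|P\in\mathcal P\bigr\}.
\]
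By Lemma \ref{lem:tensor}, the element that belongs to $P$ is $\mathbf 1_P$ minus a tensor of rank at most $s$.
By Lemma \ref{lem:width} and \eqref{eq:small}, Lemma \ref{lem:count} applies to $V$.
Thus $\abs{\mathcal P}\le2^{3n/10}$.
Since $\binom n{n/2}\ge2^n/(n+1)$, the probability in the theorem is at most $(n+1)2^{-7n/10}\le2^{-n/2}$.
\end{proof}

\subsection{Proofs in Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:feature}]
The inner product $\inner{\psi(x)}{\psi(p)}$ is $e^{-(\norm x^2+\norm p^2)/t}$ times the Taylor polynomial of degree $j$ of the exponential, evaluated at $2\inner xp/t$.
Taking $p=x$ gives $\norm{\psi(x)}\le1$.
The omitted terms give
\[
\bigl|e^{-\norm{x-p}^2/t}-\inner{\psi(x)}{\psi(p)}\bigr|\le h^{-j}e^{(2h\norm x\norm p-\norm x^2)/t}\le h^{-j}e^{h^2d/t}.
\]
Finally, $\abs{u^t-v^t}\le t\abs{u-v}$ for $u,v\in[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:color}]
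For $0\le s\le t$, let $H_s$ be the span of the eigenvectors of $\sum_{p\in P}\psi_s(p)\psi_s(p)^T$ with eigenvalue greater than $\sqrt n$.
The trace is at most $n$, so $\dim H_s\le\sqrt n$.
Write $\psi_s(p)=\eta_s(p)+\lambda_s(p)$, with $\eta_s(p)\in H_s$ and $\lambda_s(p)\perp H_s$.
Note that $\eta_0=1$.
For $s\ge1$, put
\[
\xi_s=\eta_{s-1}\otimes\psi-\eta_s=\lambda_s-\lambda_{s-1}\otimes\psi .
\]
By the first expression, the vectors $\xi_s(p)$ have norm at most $2$, and they span a space $W_s\subset U_s$ of dimension at most $(D+1)\sqrt n$.

The Gram matrix of the $\lambda_s(p)$ has operator norm at most $\sqrt n$.
So does that of the $\lambda_{s-1}(p)\otimes\psi(p)$, because an entrywise product with a positive semidefinite matrix of diagonal at most $1$ does not increase the operator norm.
By the second expression, $\opn{\sum_p\xi_s(p)\xi_s(p)^T}\le4\sqrt n$.

The sum $\sum_s\xi_s\otimes\psi_{t-s}$ telescopes to $\psi_t-\eta_t$.
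Hence
\begin{equation}\label{eq:tel}
\psi_t=\eta_t+\sum_{s=1}^t\xi_s\otimes\eta_{t-s}+\sum_{s=1}^t\xi_s\otimes\lambda_{t-s}.
\end{equation}
The terms with index $s$ lie in $U_s\otimes V_s$, and $\eta_t$ lies in $U_t\otimes V_t=U_t$.
In the space $\R^P\oplus\R\oplus H_t\oplus\bigoplus_s(W_s\otimes H_{t-s})$, consider the vectors
\[
v_p=\bigl(e_p,\ 1,\ \eta_t(p),\ (\xi_s(p)\otimes\eta_{t-s}(p))_s\bigr),\qquad\norm{v_p}^2\le3+4t,
\]
and the seminorm
\[
\nu\bigl(z,z',z'',(Z_s)_s\bigr)=\sum_s\Bigl\|\sum_pz_p\,\xi_s(p)\otimes\lambda_{t-s}(p)\Bigr\|_{\mathrm{op}}+\abs{z'}+\norm{z''}+\sum_s\opn{Z_s}.
\]
By \eqref{eq:tel}, $\norm\sigma_\star+\abs{\sum_p\sigma_p}\le\nu(\sum_p\sigma_pv_p)$.

We bound $\E\nu(g)$ by Theorem \ref{thm:gauss}.
Each matrix in the first sum acts between spaces of dimension at most $n$, and has variance parameter at most $4\sqrt n$.
It contributes $O(n^{1/4}\sqrt{\log2n})$.
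Each remaining term contributes $O(n^{1/4}\sqrt D)$, by the bounds on $\dim W_s$ and $\dim H_s$.
So $\E\nu(g)=O(t\,n^{1/4}\sqrt{D\log2n})$, and Theorem \ref{thm:ban} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Below, $w$ ranges over $\R^X$ subject to $\sum_p\abs{w_p}\le2$, which takes $O(\abs X)$ nonnegative variables.
Write $\mu_P=\mathbf 1_P/\abs P$.
Then $w=\mu_P-\mu_Q$ obeys this constraint, and $\G_w=\Gb_P-\Gb_Q$.

(a) Let $\phi$ be a feature map of the Gaussian kernel, so that $\abs{\G_w(x)}\le\norm{\sum_pw_p\phi(p)}$ for all $x$.
Let $\mathcal B$ be the projection from Theorem \ref{thm:btn}, placed in the span of $\phi(X)$.
The functions $\G_w$ with $\sum_pw_p\phi(p)\in\eps\mathcal B$ form a linear $\eps$-certifier of size $O(\abs X)$.
For a uniformly random $Q\subset P$ of size $s$ and $w=\mu_P-\mu_Q$, we have $\E\norm{\sum_pw_p\phi(p)}^2\le1/s$.
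So some $Q$ of size $\min\{\abs P,\lceil4/\eps^2\rceil\}$ is accepted.

(b) Put $m=\lceil2/\gamma\rceil$, $h=(d+1)^m$ and $t=h^2d$.
Let $j$ be least with $h^j\ge4et/\eps$.
The error in Lemma \ref{lem:feature} is then at most $\eps/4$, and
\[
D\le(h^j)^{1/m}\le(4eth/\eps)^{1/m}\le4e(d+1)^4\eps^{-1/m}.
\]
By \eqref{eq:star}, every $\G_w$ with $\norm w_\star\le\eps/2$ is bounded by $\eps$.
The condition $\opn{M_s}\le c_s$ is the constraint $\left(\begin{smallmatrix}c_sI&M_s\\M_s^T&c_sI\end{smallmatrix}\right)\succeq0$, of size $\dim U_s+\dim V_s\le2\abs X^2$.
So these functions form a semidefinite $\eps$-certifier of size $O(t\abs X^2)$.

Define $\vartheta\in(\frac12,\frac34)$ by $1/\vartheta=\frac43+\frac\gamma2$.
The bound in Lemma \ref{lem:color} is at most $\Gamma n^{1-\vartheta}$, where $\Gamma=O_\gamma(t^{3/2}\sqrt D)$ and $\Gamma\ge1$.
Put $n_0=(8\Gamma/\eps)^{1/\vartheta}$.
While the current set $P$ has size $n>n_0$, color it by Lemma \ref{lem:color} and keep the smaller color class $P'$.
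This class is nonempty, since $\abs{\sum_p\sigma_p}<n$.
After a change of sign, $\sigma=2\cdot\mathbf 1_{P'}-\mathbf 1_P$, and so
\[
\mu_P-\mu_{P'}=\frac1n\Bigl(-\sigma+\Bigl(\sum_p\sigma_p\Bigr)\mu_{P'}\Bigr),\qquad\norm{\mu_P-\mu_{P'}}_\star\le\Gamma n^{-\vartheta}.
\]
The size at least halves in each round.
The total error in $\norm\cdot_\star$ is therefore at most $\Gamma n_0^{-\vartheta}/(1-2^{-\vartheta})\le\eps/2$, and the final set $Q$ is accepted.
Its size is at most $n_0$.
This is at most $Cd^C\eps^{-4/3-\gamma}$, because $(1+\frac1{2m})/\vartheta\le\frac43+\gamma$.

(c) We use Fekete points for a power of the function, a device from polynomial approximation \cite{bbcl}.
Apply Lemma \ref{lem:feature} with $t=1$, $h=2$ and $j=\lceil\log_2(16e^{4d}/\eps^2)\rceil$.
Then $d\le j=O_A(\log\frac1\eps)$.
Each $\G_w$ is uniformly within $\eps^2/8$ of a function $f$ that equals $e^{-\norm x^2}$ times a polynomial of degree at most $j$.
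For an integer $m$, the power $f^m$ lies in the space $\mathcal F$ of products of $e^{-m\norm x^2}$ with polynomials of degree at most $jm$.
This space has dimension
\[
D'=\binom{d+jm}d\le\bigl(e(m+1)\bigr)^j .
\]
Choose $m=m(A,\gamma)$ so that $(D')^{1/m}\le\eps^{-\gamma/2}$.
Then $D'\le\eps^{-m}$.

Fix a basis of $\mathcal F$, and choose a set $Y$ of $D'$ points that maximizes the absolute determinant of the evaluation matrix.
The maximum is positive.
It is attained, because the functions are continuous and vanish at infinity.
By Cramer's rule, the Lagrange basis for $Y$ is bounded by $1$ on $\R^d$.
Hence $\sup\abs f^m\le D'\max_Y\abs f^m$.

Now require $\abs{\G_w}\le\eps':=\eps^{1+\gamma/2}/4$ on $Y$.
This implies
\[
\sup\abs{\G_w}\le\eps^2/8+\eps^{-\gamma/2}(\eps'+\eps^2/8)\le\eps .
\]
We have obtained a linear $\eps$-certifier of size $O(\abs X+D')$ that accepts every $\eps'$-coreset.
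By \cite{pt}, there is such a coreset of size $O(\sqrt{d\log(1/\eps')}/\eps')=O_{A,\gamma}(\eps^{-1-\gamma})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:upper} gives all the upper bounds, since a linear certifier is also semidefinite.
If $d=\omega(\log\frac1\eps)$, then Theorem \ref{thm:lower} applies for every fixed $a\ge2$ and $\gamma$ once $\eps$ is small.
This gives the lower bounds in the second row.

For the first row, let $P$ have $n=\lfloor1/(2\eps)\rfloor$ points, one at $e_1$ and the others within distance $\eps^2$ of the origin.
A subset of size at most $n/2$ gives $e_1$ either weight $0$ or weight at least $2/n$.
Its error at $x=e_1$ is at least $(1-e^{-1})/n-O(\eps^2)>\eps$.
So no exponent below $1$ is attainable.
\end{proof}

\end{document}
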